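# Canaries That Read the Model: Exact Final-Model Privacy for Federated Learning with Arbitrary Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot privacy estimation inserts canary clients that always return the same random vector, and then looks for that vector in the final model. A client, however, is handed the current model before it answers. We ask how much more it can leak by reading that model, when the attacker still sees only the final one. We determine the exact limit of $\varepsilon$ as $\delta\to0$ under the usual noise calibration. A single variational formula covers every linear server optimizer with Gaussian noise, every participation distribution, and every rule for which models the client remembers. On linear tasks it gives the full dependence on the dimension $d$, with a transition at $d\asymp\log(1/\delta)$. In high dimension it is a lower bound on every task, convex or not. In particular, under plain federated averaging with Poisson sampling or one shuffled epoch, the final model has the same limiting $\varepsilon$ as the whole trajectory, even when all other clients are honest.

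## 1 Introduction

In private federated learning (FL), a server repeatedly sends a model to some clients, clips the updates they return, and adds Gaussian noise (McMahan et al., 2018). The standard differential privacy (DP) analysis lets the attacker see every iterate. Often only the last iterate is published, and one would like to know how much that helps.

Andrew et al. (2024) estimate the answer with canaries. Each canary returns one fixed random direction, and the attacker measures its cosine with the final model. Their estimates are far below the analytical bounds. They suggest that this attack may be optimal under some assumptions, and they ask for either such conditions or a stronger attack.

Their canary discards the model it is sent. That model contains much of the noise that is supposed to conceal the canary. **What can a client leak if it looks first?** Three features of FL keep existing results from answering this:

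- **The other clients are honest.** Known ways of copying the trajectory into the final model rely on a regularizer or on other records chosen by the attacker.
- **Participation is random and irregular.** Amplification by sampling and amplification by iteration must be analyzed together.
- **A client sees only part of the state.** Momentum and correlated noise stay on the server, and which models the client has seen depends on when it was sampled.

In this paper we show that each participation matters through two numbers. One is the weight $w_t$ of the update in the final model. The other is the fraction $r_t$ of the final noise variance that the client can predict. Let $b_t$ indicate participation in round $t$. On high-dimensional linear tasks,

$$
\varepsilon\ \longrightarrow\ \sup\Big\{\log\mathbb E\exp\Big(\sum_t b_tw_t\,\kappa(r_t)\Big):\ \kappa\ge0\text{ nondecreasing},\ \int_0^1\kappa^2\le1\Big\}.
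$$

The fixed-direction canary corresponds to $\kappa\equiv1$. We realize every other profile with a canary that decodes a random layered code from the model. Like the original canary, it needs no knowledge of the task, and in high dimension it works on all tasks. Our converse holds even if the client knows its whole participation pattern in advance.

The limit keeps the number of rounds fixed, and our code has size a possibly large power of $1/\delta$. Section 5 adds a weaker canary that costs $O(d)$ time and works at fixed $\delta$.

## 2 Background and related work

**Private federated learning.** After subtracting the public initial model, we write the iterates as

$$
\theta_t=\sum_{s\le t}A_{ts}(x_s+b_su_s)+\sigma N_t,\qquad N_t=\sum_{s\le t}B_{ts}Z_s,\qquad t=1,\dots,T. \tag{1}
$$

The $Z_s$ are independent $\mathcal N(0,I_d)$. The matrices $A,B$ are lower triangular, and $B$ is invertible. This includes momentum, weight decay, step-size schedules and correlated noise (Denisov et al., 2022). We normalize so that $Y=N_T$ is standard Gaussian, and we assume $w_t=A_{Tt}\ge0$.

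The *task* supplies the other clients' total update $x_t$, a function of earlier models and of its own randomness. The task is *linear* if the $x_t$ are constants, as they are for linear losses.

The target client's pattern $b\in\{0,1\}^T$ has an arbitrary law, independent of all other randomness. In round $t$ the client holds the models indexed by a *view* $S_t(b)\subseteq\{1,\dots,t-1\}$. A memoryless client holds only the current model $\theta_{t-1}$, while a stateful one keeps every model it has been sent. The update $u_t$ has norm at most 1 and is a function of $t$, the view, and those models. Our upper bounds also allow it to depend on $b$.

**Differential privacy.**

**Definition 2.1.** Let $P_1$ and $P_0$ be the laws of the run with and without the target client. Then $\varepsilon_{\rm final}$ is the least $\varepsilon\ge0$ such that

$$P_1(E)\le e^\varepsilon P_0(E)+\delta\quad\text{and}\quad P_0(E)\le e^\varepsilon P_1(E)+\delta$$

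for every client and every event $E$ determined by $\theta_T$. Allowing $E$ to depend on all iterates defines $\varepsilon_{\rm all}$.

Except in Section 5.2, we let $\delta\to0$ with $L=\log(1/\delta)$ and $\sigma^2=2L$. Any other constant in this calibration can be absorbed into $A$. We fix $T$, $A$, $B$, the views and the law of $b$. The dimension and the task may vary with $\delta$.

**Final-model privacy.** Amplification by iteration bounds $\varepsilon_{\rm final}$ for smooth convex losses (Feldman et al., 2018; Altschuler and Talwar, 2022; Bok et al., 2024). The accompanying tightness results concern worst-case tasks. Steinke et al. (2025) analyze Poisson sampling when all losses, including the target's, are linear, and propose the result as a general heuristic. Cebere et al. (2025) choose the canary's updates before training and obtain tight audits when it participates in every round. CANIFE (Maddock et al., 2023) adapts its canary to the model, but its attacker observes individual rounds. Table 1 compares what the final-model attacks control.

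| Work | Target's update | Rest of the task |
|---|---|---|
| Andrew et al.; Cebere et al., §5 | chosen in advance | not controlled |
| Annamalai (2024); Steinke et al., §4; Cebere et al., §6 | chosen by attacker | chosen by attacker |
| This paper | function of the models received | not controlled |

*Table 1: Assumptions of final-model attacks.*

**Coding with known interference.** The idea that noise known to a sender need not hinder it is Costa's (1983) dirty-paper coding, which Chen and Wornell (2001) used for watermarking. Our code is a superposition code (Cover, 1972). The profiles in (2) below reparametrize the estimation-error curves of such codes (Guo et al., 2011; Bustin and Shamai, 2013). Liu et al. (2020) developed reverse hypercontractivity as a tool for coding converses. Our contribution is to show that these curves characterize the privacy loss, for random participation and for views that need not be nested.

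## 3 Final-model privacy for linear tasks

We begin with linear tasks, where the answer is complete. For a view $S$, let $Y_S=\mathbb E[Y\mid N_s,\ s\in S]$. This is a fixed linear combination $F_S$ of the $N_s$, and its law is $\mathcal N(0,r_SI_d)$. We have $r_S<1$ because $B_{TT}\neq0$. Write $r_t(b)=r_{S_t(b)}$.

A *profile* is a function $\kappa:[0,1)\to[0,\infty)$ with $\int_0^1\kappa^2\le1$. Let $\mathcal K_0$ be the constant profiles and $\mathcal K_\infty$ the nondecreasing ones. For $0<D<\infty$, let $\mathcal K_D$ be the profiles of the form

$$
\kappa(r)^2=D\Big(c-\frac{p(r)}{1+r\,p(r)}\Big),\qquad p:[0,1)\to(-1,c]\ \text{ nonincreasing}, \tag{2}
$$

for some constant $c$. Then $\mathcal K_0\subset\mathcal K_D\subset\mathcal K_\infty$. Define

$$
\psi(\kappa)=\log\mathbb E_b\exp\Big(\sum_tb_tw_t\,\kappa(r_t(b))\Big),\qquad \Psi_D=\sup_{\kappa\in\mathcal K_D}\psi(\kappa).
$$

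Algorithm 1 realizes a given profile. Its idea is simplest for large $D$. The attacker's test fires when the final noise happens to align with one of many codewords. On that rare event, a client that can predict a fraction $r$ of the noise can already identify the first layers of the codeword, and it pushes along them. A layer that adds $\Delta$ to $\kappa^2$ at position $r$ aligns with probability about $e^{-\Delta L}$, but it may have about $e^{r\Delta L}$ alternatives. The false positive rate is therefore about $\exp(-L\int\kappa^2)$.

> **Algorithm 1: A canary that reads the model**
>
> **Input:** the distinct values $0=\rho_1<\dots<\rho_m$ among $0$ and the $r_t(b)$; numbers $c=p_0\ge p_1\ge\dots\ge p_m>-1$; a dimension $n\le d$; a slack $\gamma\in(0,1)$.
>
> *Shared key*
>
> 1. Draw a uniformly random $n\times d$ matrix $\Pi$ with orthonormal rows.
> 2. Build a tree of depth $m$ in which each node at depth $\ell-1$ has $M_\ell=\lceil e^{(1-\gamma)nI_\ell}\rceil$ children, where $I_\ell=\frac12\log\frac{1+\rho_\ell p_{\ell-1}}{1+\rho_\ell p_\ell}$. Give each edge into depth $\ell$ an independent $\mathcal N(0,(p_{\ell-1}-p_\ell)I_n)$ label. Let $a_\nu$ be the sum of the labels from the root to $\nu$.
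>
> *Client, holding a view $S$ with $r_S=r=\rho_\ell$*
>
> 3. Compute $o=\Pi F_S((\theta_s)_{s\in S})/\sigma$.
> 4. Descend $\ell$ levels from the root, each time to the child $\nu$ that minimizes $\|o-ra_\nu\|$.
> 5. Return the unit vector along $\Pi^\top(a_\nu+p_\ell o)$, or zero if that vector vanishes.
>
> *Attacker*
>
> 6. For each leaf $\omega$, let $\Gamma_\omega$ be the density of $\mathcal N(a_\omega,(1+p_m)I_n)$ relative to $\mathcal N(0,I_n)$. Put $J=\frac12(c-\log(1+p_m))$. Answer "present" with probability
> $$f=\min\{1,\ e^{-n(J+\gamma)}\max_\omega\Gamma_\omega(\Pi\theta_T/\sigma)\}.$$

**Theorem 3.1.** *Suppose $d/(2L)\to D\in[0,\infty]$. On linear tasks, $\varepsilon_{\rm final}\to\Psi_D$.*

Appendix A contains the proofs.

A fixed-direction canary uses a single coordinate, and its limiting $\varepsilon$ is $\Psi_0=\log\mathbb E\exp(\sum_tb_tw_t)$. It is therefore asymptotically optimal whenever $d=o(\log(1/\delta))$. The high dimension that makes random canaries orthogonal is also what allows a better attack.

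## 4 Final-model privacy for FL on arbitrary tasks

The other clients may now respond to the model in any way. Their updates are nearly orthogonal to the random subspace in which Algorithm 1 works, so they cannot disturb it.

**Theorem 4.1.** *Suppose $\|x_t\|\le R$ for all $t$, and $d/((1+R^2)L)\to\infty$. Then on every task, $\liminf\varepsilon_{\rm final}\ge\Psi_\infty$.*

For matching bounds on nonlinear tasks we turn to *plain averaging*. Here $A_{ts}=\lambda/\sqrt T$ and $B_{ts}=1/\sqrt T$ for $s\le t$, and every view contains the current model. This is DP-FedAvg with noise multiplier $\sqrt{2L}/\lambda$. Since $r_t=(t-1)/T$,

$$
\Psi_\infty=\max_{v\in\mathcal V}\ \log\mathbb E\,e^{\lambda\langle b,v\rangle},\qquad \mathcal V=\{v:\ 0\le v_1\le\dots\le v_T,\ \|v\|\le1\}. \tag{3}
$$

Call the task *nonexpansive* if, for each value of its randomness, $x_t$ depends only on $\theta_{t-1}$ and the map $\theta\mapsto\theta+\lambda x_t(\theta)/\sqrt T$ is 1-Lipschitz. Small gradient steps on smooth convex losses qualify when clipping is inactive.

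**Theorem 4.2.** *For plain averaging on nonexpansive tasks, $\limsup\varepsilon_{\rm final}\le\Psi_\infty$ in any dimension. Under the hypotheses of Theorem 4.1, it follows that $\varepsilon_{\rm final}\to\Psi_\infty$.*

Thus (3) is the exact combined effect of sampling and iteration, for any sampling scheme, on each such task. Hiding the iterates only forces $v$ to be sorted. If the rounds play symmetric roles, that constraint costs the attacker nothing.

**Corollary 4.3.** *Consider plain averaging, and suppose the law of $b$ is invariant under permutations of the rounds. Under the hypotheses of Theorem 4.1, on every task,*

$$\lim\varepsilon_{\rm final}=\lim\varepsilon_{\rm all}=\max_{\|v\|\le1}\log\mathbb E\,e^{\lambda\langle b,v\rangle}.$$

For fixed schedules, the formula also says exactly when the original canary remains optimal in high dimension.

**Corollary 4.4.** *For any $A$, $B$, views and deterministic $b$, we have $\Psi_\infty=\Psi_0$ if and only if*

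$$\sum_{t:\,r_t\ge r}b_tw_t\le(1-r)\sum_tb_tw_t\qquad\text{for all }r\in(0,1).$$

## 5 Examples

The numbers in this section are calculations from the formulas. We report no training experiments.

### 5.1 Sampling and momentum

Under plain averaging with Poisson rate $q$, the limit is $\max_{\|v\|\le1}\sum_t\log(1-q+qe^{\lambda v_t})$. Take $T=10^4$, $q=10^{-3}$ and $\lambda=30$. The fixed direction gives $3.5$, and putting all of $v$ on the last round gives $23.1$. Spreading $v$ over the last five rounds gives $32.5$, so neither extreme is optimal.

A client that participates in one known round $t$ has $\Psi_\infty=w_t/\sqrt{1-r_t}$. Consider the last round of a run with server momentum $\beta<1$ and noise multiplier $\sqrt{2L}/\lambda$, and let $T$ grow in this formula.

- For a fixed direction, $\Psi_0\to0$.
- For a memoryless client, $\Psi_\infty\to\lambda\sqrt{1-\beta^2}$, because it cannot predict the momentum buffer.
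- For a client that also holds the previous model, $\Psi_\infty=\lambda$.

### 5.2 An inexpensive canary at fixed $\delta$

Draw independent uniform phases $\phi_1,\dots,\phi_d$ and fix a scale $\tau>0$. Given the current model $\theta$, the client returns the vector with entries $\sqrt{2/d}\cos(\theta_i/\tau+\phi_i)$, clipped to norm 1. The attacker's score is $\sqrt{2/d}\sum_i\sin(\theta_{T,i}/\tau+\phi_i)$. This is a smooth analogue of the dither modulation of Chen and Wornell (2001).

**Proposition 5.1.** *Fix $\sigma$ and $b$, and let $d\to\infty$ with $\|x_t\|\le R=o(\sqrt d)$. Let $V_t$ be the variance of one coordinate of $\sigma(N_T-N_{t-1})$, where $N_0=0$. The score converges in law to*

$$\mathcal N\Big(\sum_tb_tw_t\,\tau^{-1}e^{-V_t/(2\tau^2)},\ 1\Big).$$

Take the Stack Overflow parameters of Andrew et al.: $T=2048$, momentum $0.9$, noise multiplier $0.0496$, one participation in a uniformly random round, and $\delta=8.2\cdot10^{-7}$. Hold the clip norm constant, and set $\tau^2=V_T$.

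A last-round participant then has mean score $5.33$. At threshold $8.03$, the true positive rate exceeds $1.69\cdot10^{-6}$ and the false positive rate is below $5\cdot10^{-16}$. Hence $\varepsilon_{\rm final}>21$ in this high-dimensional limit. Their reported final-model estimate, obtained with adaptive clipping, is $1.97$.

## 6 Conclusion

In the small-$\delta$ limit, the protection that noise gives a client depends on how much of it the client can predict when it participates. Theorem 3.1 makes this exact for linear tasks, and Theorem 4.1 shows that no high-dimensional task is more private.

We have not given matching upper bounds for nonlinear tasks beyond Theorem 4.2 and Corollary 4.3. We also make no claim when $T$ grows at a fixed noise multiplier, where hiding iterates may help more.

## References

- Altschuler, Talwar. Privacy of noisy stochastic gradient descent: more iterations without more privacy loss. NeurIPS 2022.
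- Andrew, Kairouz, Oh, Oprea, McMahan, Suriyakumar. One-shot empirical privacy estimation for federated learning. ICLR 2024.
- Annamalai. It's our loss: no privacy amplification for hidden state DP-SGD with non-convex loss. AISec 2024.
- Bok, Su, Altschuler. Shifted interpolation for differential privacy. ICML 2024.
- Borell. Positivity improving operators and hypercontractivity. Math. Z., 1982.
- Bustin, Shamai. MMSE of "bad" codes. IEEE Trans. Inf. Theory, 2013.
- Cebere, Bellet, Papernot. Tighter privacy auditing of DP-SGD in the hidden state threat model. ICLR 2025.
- Chen, Wornell. Quantization index modulation. IEEE Trans. Inf. Theory, 2001.
- Costa. Writing on dirty paper. IEEE Trans. Inf. Theory, 1983.
- Cover. Broadcast channels. IEEE Trans. Inf. Theory, 1972.
- Denisov, McMahan, Rush, Smith, Thakurta. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. NeurIPS 2022.
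- Feldman, Mironov, Talwar, Thakurta. Privacy amplification by iteration. FOCS 2018.
- Guo, Wu, Shamai, Verdú. Estimation in Gaussian noise: properties of the minimum mean-square error. IEEE Trans. Inf. Theory, 2011.
- Lehec. Representation formula for the entropy and functional inequalities. Ann. Inst. H. Poincaré Probab. Statist., 2013.
- Liu, van Handel, Verdú. Second-order converses via reverse hypercontractivity. Math. Stat. Learn., 2020.
- Maddock, Sablayrolles, Stock. CANIFE: crafting canaries for empirical privacy measurement in federated learning. ICLR 2023.
- McMahan, Ramage, Talwar, Zhang. Learning differentially private recurrent language models. ICLR 2018.
- Payaró, Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. IEEE Trans. Inf. Theory, 2009.
- Steinke, Nasr, Ganesh, et al. The last iterate advantage. ICLR 2025.

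## A Proofs

**Preliminaries.** We use three published facts.

**(F1)** (Föllmer's drift; see Lehec, 2013.) Let $W$ be Brownian motion in $\mathbb R^d$, conditioned on an event $\{W_1\in E\}$ of probability $P>0$. Then $W$ is Markov, the process $\alpha_r=(\mathbb E[W_1\mid W_r]-W_r)/(1-r)$ is a martingale on $[0,1)$, and $\int_0^1\mathbb E\|\alpha_r\|^2dr=2\log(1/P)$.

**(F2)** (Payaró and Palomar, 2009; Guo et al., 2011.) Let $X$ be a random vector with all moments finite, and let $Z$ be an independent standard Gaussian vector. Put $\Sigma_s=\operatorname{Cov}(X\mid\sqrt sX+Z)$. Then $\frac{d}{ds}\mathbb E\operatorname{tr}\Sigma_s=-\mathbb E\operatorname{tr}(\Sigma_s^2)$.

**(F3)** (Reverse hypercontractivity; Borell, 1982.) Let $X,X'$ be $\rho$-correlated standard Gaussian vectors with $0\le\rho<1$. For $[0,1]$-valued $f_1,f_2$, we have $\mathbb E f_1(X)f_2(X')\ge(\mathbb Ef_1\,\mathbb Ef_2)^{1/(1-\rho)}$.

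Suppose each $Z_s$ in the client-free run is shifted by a vector $\Delta_s$ that is determined before round $s$. The new law $P$ has density $\Lambda=\exp(\sum_s\langle\Delta_s,Z_s\rangle-\frac12\sum_s\|\Delta_s\|^2)$ relative to $P_0$. If $\sum_s\|\Delta_s\|^2\le\zeta^2$, then for $q>1$,

$$
\|\Lambda\|_q\le e^{q\zeta^2/2},\qquad P(E)\le e^{q\zeta^2/2}P_0(E)^{1-1/q}. \tag{4}
$$

The first bound holds because the density for the shift $q\Delta$ has mean one. The second is Hölder's inequality.

Let $C=B^{-1}A$, and write $u_{t,b}$ for the client's update under pattern $b$. By (1), the client acts as the shift $\Delta_s=\sigma^{-1}\sum_{t\le s}C_{st}b_tu_{t,b}$, for which $\zeta^2=O(1/L)$. Therefore

$$
\frac{dP_1}{dP_0}=e^{H+O(1/L)},\qquad H=\log\mathbb E_b\exp\Big(\frac1\sigma\sum_tb_t\langle u_{t,b},G_t\rangle\Big),\qquad G_t=\sum_{s\ge t}C_{st}Z_s, \tag{5}
$$

where the updates are evaluated on the client-free run. The vector $G_t$ is independent of everything before round $t$. Its coordinatewise covariance with $Y$ is $(BC)_{Tt}=w_t$.

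Call a sequence of events *large* if $P_0(E)=\Omega(\delta)$. We pass to subsequences freely.

**Lemma A.1.** *Suppose that $H\le\Psi+o_P(1)$ under $P_0(\cdot\mid E)$, for every sequence of clients and of large final-model events $E$. Then $\limsup\varepsilon_{\rm final}\le\Psi$. The same holds for $\varepsilon_{\rm all}$ with trajectory events.*

*Proof.* Let $\Lambda=dP_1/dP_0$ and fix $\gamma>0$. By (4) and the triangle inequality, $\|\Lambda\|_L=O(1)$.

Suppose $P_1(E)>e^{\Psi+\gamma}P_0(E)+\delta$ along a subsequence. Then $\delta\le O(1)P_0(E)^{1-1/L}$, so $E$ is large. It follows that $\mathbb E_0[\Lambda^L\mid E]^{1/L}=O(1)$, so $\Lambda$ is uniformly integrable given $E$. Thus $P_1(E)/P_0(E)=\mathbb E_0[\Lambda\mid E]\le e^\Psi+o(1)$, a contradiction.

Suppose instead that $P_0(E)>e^{\Psi+\gamma}P_1(E)+\delta$. Again $E$ is large. Cauchy–Schwarz gives $H(u)+H(-u)\ge0$, so the hypothesis for the client $-u$ gives $H(u)\ge-\Psi-o_P(1)$. Thus $P_1(E)/P_0(E)\ge e^{-\Psi}-o(1)$, again a contradiction. ∎

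### A.1 Upper bound in Theorem 3.1

On a linear task, a final-model event has the form $\{Y\in E\}$ under $P_0$. Fix a large one. Index the finitely many pairs $(t,b)$ by $j$, with view $S_j$, predictable fraction $r_j$ and update $u_j$. Put

$$k_j=\frac{\langle u_j,\,Y-Y_{S_j}\rangle}{(1-r_j)\,\sigma}.$$

The Gaussian vector $G_t-w_t(Y-Y_{S_j})/(1-r_j)$ is uncorrelated with $Y$ and with the view, so it is independent of both. Given $E$, we therefore have

$$\langle u_j,G_t\rangle/\sigma=w_tk_j+o_P(1). \tag{6}$$

**Lemma A.2.** *Let $\xi$ be a fixed vector such that $P_0(k_j\ge\xi_j\text{ for all }j\mid E)$ does not tend to zero. Then some $\kappa\in\mathcal K_D$ satisfies $\kappa(r_j)\ge\xi_j$ for all $j$.*

*Proof.* Along a subsequence the probability is at least $2\eta>0$. Define

$$E'=\{y\in E:\ P_0(k_j\ge\xi_j\mid Y=y)\ge\eta\ \text{ for each }j\}.$$

Then $P_0(E'\mid E)\ge\eta$, so $E'$ is large. Let $Q$ be the law of Brownian motion conditioned on $W_1\in E'$, and put $g(r)=\mathbb E_Q\|\alpha_r\|^2/\sigma^2$. By (F1), $g$ is nondecreasing and $\int g\le1+o(1)$.

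*Step 1: the single function $g$ controls every view.* Fix $j$ with $\xi_j>0$, write $r=r_j$, and fix $r'\in(r,1)$. We claim that

$$\liminf g(r')\ge\xi_j^2. \tag{7}$$

Before conditioning, $(Y_{S_j},Y)$ has the law of $(W_r,W_1)$. The residual of the view after regression on $Y_{S_j}$ is independent of this pair. We may therefore represent $u_j$ as a function of $W_r$ and an independent seed.

Given the seed, $W_r$ and $W_1$, the point $W_{r'}$ is their linear interpolation plus a centered Gaussian vector with covariance at most $I_d$. Hence each of

$$U=\frac{\langle u_j,W_{r'}-W_r\rangle}{r'-r},\qquad U'=\frac{\langle u_j,W_1-W_{r'}\rangle}{1-r'}$$

differs from $\sigma k_j$ by $O(1)$ in $L^2(Q)$. Now condition on the seed and the path up to time $r'$. This fixes $U$, and the conditional mean of $U'$ is $\langle u_j,\alpha_{r'}\rangle$. Conditional expectation contracts $L^2$, so

$$\|\sigma k_j-\langle u_j,\alpha_{r'}\rangle\|_{L^2(Q)}=O(1).$$

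For fixed $\gamma>0$, the events $F=\{k_j\ge\xi_j\}$ and $F'=\{\|\alpha_{r'}\|\le(\xi_j-\gamma)\sigma\}$ therefore satisfy $Q(F\cap F')\to0$.

Given $W_1$, the event $F$ has probability at least $\eta$. The standardized vectors $W_r,W_{r'}$ then have a fixed correlation $\rho<1$. (If $r=0$, the two events are conditionally independent, and we take $\rho=0$.) Average over the seed, and apply (F3) followed by Jensen's inequality:

$$Q(F\cap F')\ge\big(\eta\,Q(F')\big)^{1/(1-\rho)}.$$

So $Q(F')\to0$, which proves (7).

*Step 2: the form of $g$.* Let $1+c=\mathbb E_Q\|W_1\|^2/d$, and let $e(r)=\mathbb E_Q\|W_1-\mathbb E_Q[W_1\mid W_r]\|^2/d$. We have $W_r=rW_1+\sqrt{r(1-r)}\,Z$ with $Z$ standard Gaussian and independent of $W_1$. Pythagoras' theorem applied to $W_1-W_r$ gives

$$\frac{\mathbb E_Q\|\alpha_r\|^2}{d}=c+\frac1{1-r}-\frac{e(r)}{(1-r)^2}.$$

Put $s=r/(1-r)$. By (F2) and Cauchy–Schwarz, $de/ds\le-e^2$. Thus $1/e-s$ is nondecreasing, and it starts at no less than $1/(1+c)$. We may write it as $1/(1+p(r))$, with $p$ nonincreasing and valued in $(-1,c]$. Substituting,

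$$
g(r)=\frac d{\sigma^2}\Big(c-\frac{p(r)}{1+rp(r)}\Big),\qquad\text{and so}\qquad\Big|g(r)-\frac{dc}{\sigma^2}\Big|\le\frac{d}{\sigma^2\,r(1-r)}. \tag{8}
$$

*Step 3: the limit.* If $D=0$, then (8) makes $g$ asymptotically constant on compact subsets of $(0,1)$. Hence $\limsup g(r')\le1$, and by (7) we can take $\kappa\equiv1$.

If $D=\infty$, Helly's selection theorem gives a nondecreasing pointwise limit of $g$. Its integral is at most 1 by Fatou's lemma.

If $0<D<\infty$, then $c$ is bounded, by (8) and $g(1/2)\le2+o(1)$. Take a limit of $c$ and a Helly limit of $p$. The limit of $g$ again has integral at most 1. The limit of $p$ never equals $-1$, since otherwise $g$ would equal $D(c+1/(1-r))$ near 1, which is not integrable. So the limit has the form (2).

In the last two cases, let $\kappa^2$ be the right-continuous version of the limit, and let $r'\downarrow r_j$ in (7). ∎

To finish, note that $P_0(|k_j|>K)\le2e^{-K^2(1-r_j)L}$, which is $o(\delta)$ for a large constant $K$. Given $E$, the vector $k$ thus lies in a fixed box with probability tending to one. By (6), $H$ is within $o_P(1)$ of

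$$\chi(k)=\log\mathbb E_b\exp\Big(\sum_tb_tw_tk_{t,b}\Big),$$

which is Lipschitz and nondecreasing in $k$.

Suppose $\chi(k)>\Psi_D+\gamma$ with nonvanishing conditional probability. Partition the box into small cubes. Some cube has nonvanishing probability and a lower corner $\xi$ with $\chi(\xi)>\Psi_D$. But Lemma A.2 gives $\chi(\xi)\le\psi(\kappa)\le\Psi_D$. This contradiction verifies the hypothesis of Lemma A.1. ∎

### A.2 Lower bounds in Theorems 3.1 and 4.1

On a linear task, the client and the attacker subtract the known $x_t$, so we may take $x_t=0$.

For $D=0$, let the client always return the first basis vector. The event $\theta_{T,1}\ge(1-\gamma)\sigma^2$ has null probability much larger than $\delta$. By the Gaussian tail asymptotics, the ratio of its two probabilities tends to $\mathbb E_b\exp((1-\gamma)\sum_tb_tw_t)$. Let $\gamma\to0$.

*Reduction of the remaining cases.* It suffices to attain $\psi(\kappa)$ when $\kappa$ has the form (2) with finite $D$, with $p=p_\ell$ on $[\rho_\ell,\rho_{\ell+1})$, with $\int\kappa^2<1$, and with $n=\lfloor D\sigma^2\rfloor\le d$. Here $\rho_{m+1}=1$.

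Indeed, freezing $p$ at the left end of each interval preserves every $\kappa(\rho_\ell)$ and does not increase the integral. Decreasing $D$ slightly then ensures the last two conditions. For $\mathcal K_\infty$, freeze $\kappa$ in the same way, shrink it slightly, and set $c=0$ and $p=-\kappa^2/D$. The right side of (2) tends uniformly to $\kappa^2$ as $D\to\infty$.

Run Algorithm 1 with these parameters. All expectations below include the key. Integrating (2) over each interval gives $J-\sum_\ell I_\ell=\frac1{2D}\int\kappa^2$. Since $\int\kappa^2<1$, a small enough $\gamma$ ensures

$$\mu:=e^{-n(J+\gamma)}\prod_\ell M_\ell\ \gg\ \delta. \tag{9}$$

*The other clients.* Under $P_0$, the $x_t$ are independent of $\Pi$. A $\frac12$-net of the sphere in $\mathbb R^n$ and the spherical cap bound give

$$P_0(\|\Pi x_t\|>\eta)\le5^ne^{-d\eta^2/(8R^2)}.$$

Choose $\eta\to0$ slowly. The event $\mathcal G=\{\max_t\|\Pi x_t\|\le\eta\}$ then fails with probability smaller than every fixed power of $\delta$. By (4) with $q=2$, the same holds with any client present. On linear tasks $\mathcal G$ always holds. On $\mathcal G$,

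$$
o=\Pi Y_S+O(1/\sigma),\qquad \frac{\Pi\theta_T}\sigma=\Pi Y+h,\qquad h=\frac1\sigma\Big(\sum_tb_tw_t\Pi u_t+O(\eta)\Big), \tag{10}
$$

where the errors are in Euclidean norm.

*A change of measure.* Fix a leaf $\omega$. Let $P^*$ be obtained by weighting the law of the key, the noise and the task's randomness by $\Gamma_\omega(\Pi Y)$. Under $P^*$ the key keeps its law, and given the key,

$$\Pi Y\sim\mathcal N(a_\omega,(1+p_m)I_n),\qquad \Pi Y_S=r_S\Pi Y+\sqrt{r_S(1-r_S)}\,Z,$$

with $Z$ an independent standard Gaussian vector. The law of large numbers gives $\log\Gamma_\omega(\Pi Y)=nJ+o_P(n)$. Since $n=O(L)$, it follows that

$$P^*(\mathcal G^c)\le e^{n(J+\gamma)}P(\mathcal G^c)+o(1)\to0.$$

The function $\log\Gamma_\omega$ is quadratic, so

$$
\log\frac{\Gamma_\omega(\Pi Y+h)}{\Gamma_\omega(\Pi Y)}=\langle\nabla,h\rangle+O(\|h\|^2),\qquad\nabla=\frac{a_\omega+p_m\Pi Y}{1+p_m}. \tag{11}
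$$

Under $P^*$, the coordinates of $\nabla$ are i.i.d. centered Gaussians of fixed variance.

*Without the client.* Bound the maximum in $f$ by a sum over leaves. By (9)–(11),

$$\mathbb E_0f\le P_0(\mathcal G^c)+\mu\,\mathbb E^*e^{O(\eta)\|\nabla\|/\sigma+o(1)}=(1+o(1))\mu. \tag{12}$$

*With the client.* Fix $b$, and let $\omega_i$ be the ancestor of $\omega$ at depth $i$. Let $\mathcal D_\omega$ be the event that every descent made by the client follows these ancestors, and that a full descent with $o=\Pi\theta_T/\sigma$ and $r=1$ ends at $\omega$. These events are disjoint for different leaves.

Compare with an *informed* client that skips step 4 and uses $\omega_\ell$. By induction on the rounds, $\mathcal D_\omega$ is the same event for both clients, and their runs agree on it. So we may work with the informed client, whose run is independent of all labels off the path to $\omega$.

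We first show that $P^*(\mathcal D_\omega)\to1$. Consider a descent step into depth $i$ with $M_i>1$. It is made with some $r\ge\rho_i>0$. For a child $\nu$ of $\omega_{i-1}$, let $\Lambda_\nu$ be the ratio at $o$ of the densities of

$$\mathcal N\big(ra_\nu,\ r(1+rp_i)I_n\big)\quad\text{and}\quad\mathcal N\big(ra_{\omega_{i-1}},\ r(1+rp_{i-1})I_n\big).$$

The descent selects the child with the largest $\Lambda_\nu$. For a wrong child, averaging over its independent label gives $\mathbb E^*\Lambda_\nu=1$. For the correct child, the two laws above are the conditional laws of $\Pi Y_S$ (or of $\Pi Y$ when $r=1$) given $a_{\omega_i}$ and given $a_{\omega_{i-1}}$. So (10) and the law of large numbers give

$$\log\Lambda_{\omega_i}=\frac n2\log\frac{1+rp_{i-1}}{1+rp_i}+o_P(n)\ge nI_i-o_P(n).$$

By Markov's inequality, some wrong child reaches $e^{(1-\gamma/2)nI_i}$ with probability at most $e^{-\gamma nI_i/2}$. There are boundedly many descent steps, so $P^*(\mathcal D_\omega)\to1$.

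Next we compute the effect of one update, made with $r=\rho_\ell$. If $\kappa(r)=0$, then $c=p_\ell$ and $rp_\ell=0$, so the update is zero. Otherwise, by (10), $\Pi u_t$ is within $o_P(1)$ of the unit vector along

$$\alpha=a_{\omega_\ell}+\frac{p_\ell}{1+rp_\ell}\big(\Pi Y_S-ra_{\omega_\ell}\big).$$

Under $P^*$, the coordinate pairs of $(\alpha,\nabla)$ are i.i.d. centered Gaussians. The vector $a_{\omega_\ell}$ has coordinate variance $c-p_\ell$, which is also its covariance with $\nabla$. The vector in parentheses is independent of $a_{\omega_\ell}$. It has variance $r(1+rp_\ell)$ and covariance $rp_\ell$ with $\nabla$. Hence, per coordinate,

$$\operatorname{Cov}(\alpha,\nabla)=\operatorname{Var}(\alpha)=c-p_\ell+\frac{rp_\ell^2}{1+rp_\ell}=\frac{\kappa(r)^2}{D}.$$

Thus $\langle\nabla,\Pi u_t\rangle/\sigma\to\kappa(r)$, and (11) tends in probability to $\sum_tb_tw_t\kappa(r_t(b))$. In particular, $\Gamma_\omega(\Pi Y+h)\le e^{n(J+\gamma)}$ with $P^*$-probability tending to one. On that event, $f\ge e^{-n(J+\gamma)}\Gamma_\omega(\Pi Y+h)$. Summing over the disjoint events $\mathcal D_\omega$ and changing measure in each term gives

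$$\mathbb E_1[f\mid b]\ge\mu\Big(\exp\Big(\sum_tb_tw_t\kappa(r_t(b))\Big)-o(1)\Big).$$

Average over $b$ and combine with (9) and (12). For any $\varepsilon<\psi(\kappa)$, eventually $\mathbb E_1f-e^\varepsilon\mathbb E_0f>\delta$. Some fixed key satisfies the same inequality. Since $0\le f\le1$, that client violates $(\varepsilon,\delta)$-DP. ∎

### A.3 Proof of Theorem 4.2

Here $G_t=\lambda Z_t$. Fix a large final-model event $E$. First take rules $u_t$ that may use all earlier models but not $b$, and put $k_t=\langle u_t,Z_t\rangle/\sigma$. Under $P_0$, the variable $\sigma^2\|k\|^2$ is stochastically dominated by $\chi^2_T$. Hence

$$P_0(\|k\|>1+\gamma)=o(\delta)\quad\text{for each }\gamma>0. \tag{13}$$

For a fixed nonzero $y\in[0,\infty)^T$, let $P_y$ be the law of the run with $y$ in place of $\lambda b$. Let $h(y)=\max_{v\in\mathcal V}\langle y,v\rangle$. We bound $P_y(E)$ by the shifting argument of Feldman et al. (2018).

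Let $a$ be the Euclidean projection of $y$ onto the cone of nondecreasing vectors. Then $a\ge0$, and $\langle y-a,v\rangle\le0$ on the cone, with equality at $v=a$. Consequently $\|a\|=h(y)$. Testing with constant vectors and with $-\mathbf 1_{\{s\le t\}}$ shows that $e_t=\sum_{s\le t}(y_s-a_s)$ satisfies $e_t\ge0$ and $e_T=0$.

Rescale the model so that the noise in round $t$ is $Z_t$. Alongside the run with the client, run a client-free copy with the same task randomness and with noise $Z_t+\Delta_t$. Suppose the two runs are within $e_{t-1}/\sigma$ after round $t-1$. By nonexpansiveness, they are within $(e_{t-1}+y_t)/\sigma=(e_t+a_t)/\sigma$ just before the next noise is added. A shift $\Delta_t$ of norm at most $a_t/\sigma$ brings them within $e_t/\sigma$.

The final models therefore coincide. Applying (4) with $\zeta=h(y)/\sigma$ and $q=2L/h(y)$ gives

$$\mathbb E_0\big[e^{\langle y,k\rangle}\mid E\big]=(1+o(1))\frac{P_y(E)}{P_0(E)}\le e^{h(y)}+o(1).$$

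Now replace $y$ by $Ky$, for an arbitrarily large constant $K$. Markov's inequality gives $\limsup P_0(\langle y,k\rangle>h(y)+\gamma\mid E)\le e^{-K\gamma}$, so this probability tends to zero.

By (13), $k$ is tight given $E$. Each of its limit laws is supported on vectors satisfying $\langle y,k\rangle\le h(y)$ for all $y\ge0$. Since $\mathcal V$ is compact and convex, separation shows that every such vector lies coordinatewise below some $v\in\mathcal V$.

Finally, allow rules $u_{t,b}$ that depend on $b$. The conclusion holds for each of the finitely many ways to select one rule per round. So it holds for the vector $(\max_bk_{t,b})_t$, which always equals one of these selections. Hence $H\le\Psi_\infty+o_P(1)$ by (3) and (5), and Lemma A.1 applies. ∎

### A.4 Remaining statements

*Proof of Corollary 4.3.* The bound (13) holds on every task and for every selection of rules. Given any large trajectory event, we therefore have

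$$H\le\max_{\|v\|\le1}\log\mathbb E\,e^{\lambda\langle b,v\rangle}+o_P(1).$$

Lemma A.1 bounds $\limsup\varepsilon_{\rm all}$ by this maximum. By permutation invariance, replacing $v$ with its sorted absolute values does not decrease the objective. So the maximum equals (3). Theorem 4.1 and $\varepsilon_{\rm final}\le\varepsilon_{\rm all}$ complete the proof. ∎

*Proof of Corollary 4.4.* Put $W=\sum_tb_tw_t=\Psi_0$ and $W(r)=\sum_{t:r_t\ge r}b_tw_t$. In $\Psi_\infty$ it suffices to consider nonnegative combinations of the indicators $\mathbf 1_{[r,1)}$. If the stated inequalities hold, every such profile has $\psi(\kappa)\le W\int\kappa\le W$.

If the inequality fails at $r$, normalize $1+s\mathbf 1_{[r,1)}$ to have unit $L^2$ norm. Its value is $W+s(W(r)-(1-r)W)+O(s^2)$, which exceeds $W$ for small $s>0$. ∎

*Proof of Proposition 5.1.* Under $P_0$, the phases are independent of the run. The norms of the unclipped updates tend to 1 in probability, so clipping is negligible.

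Given the run, the score and the $\langle u_t,G_t\rangle$ are sums of $d$ independent centered terms, and the largest term tends to zero in probability. Their conditional covariances are averages over coordinates of sines and cosines of model differences, multiplied by polynomials in the noise. Since $R=o(\sqrt d)$, Cauchy–Schwarz removes the task's contribution from these averages. They then converge to constants by the law of large numbers. The inner products $\langle u_s,u_t\rangle$ converge to constants in the same way.

By the Lindeberg theorem, the score and the log-likelihood ratio for the pattern $b$ are jointly asymptotically Gaussian, and the score has limit $\mathcal N(0,1)$. The likelihood ratio has bounded second moment by (4). Le Cam's third lemma therefore shifts the mean of the score by the limiting covariance. In one coordinate, Gaussian integration by parts evaluates this covariance as

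$$\sum_t\frac{b_t}\sigma\,\mathbb E\Big[G_t\sin\frac{\sigma(N_T-N_{t-1})}\tau\Big]=\sum_t\frac{b_tw_t}\tau\,e^{-V_t/(2\tau^2)}.\qquad∎$$
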